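\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\V}{\mathbb V}
\newcommand{\N}{\mathcal N}
\newcommand{\Law}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Mixed scores under mesh refinement]{Mixed-score diffusion sampling under mesh refinement: a sharp convergence threshold, and collapse of the geometric mixture for inclusion priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A diffusion posterior sampler can be regularized by averaging its learned score with the score of a Gaussian posterior. The result is usually read as an approximation to the geometric mixture of the two posteriors. We study both objects under mesh refinement, for linear inverse problems with exact scores and in continuous time. The two priors may be mutually singular.

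Suppose that the learned prior has compact support of polynomial metric entropy, that the Gaussian covariance lies in a Schatten class of order less than one, and that the Gaussian weight is less than one. We prove that the sampler has a function-space limit under a logarithmic source condition of order $p>1/2$. Its discretizations converge at an explicit rate, with no relation required between mesh and stopping time. At $p=1/2$ the limit can fail to exist, even for a uniform prior on a line segment.

The geometric mixture behaves differently. We consider the setting of diffuse optical tomography, with an Ornstein--Uhlenbeck regularizer and a prior on planar convex inclusions that gives polynomial mass to small contrasts. Let the resolution and the terminal signal-to-noise ratio of the diffusion grow, the latter at most polynomially in the former. Then the geometric mixture of the noised posteriors collapses to the empty image, for all data and all weights in $(0,1)$. In the same limit the sampler converges at an algebraic rate to a law whose support is that of the prior. For these priors, correcting the sampler to its nominal target destroys the reconstruction.
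\end{abstract}

\maketitle

\section{Introduction}

Score-based diffusion (SBD) models \cite{Song} turn example images into a prior for Bayesian inversion. Both the models and their conditional versions have been formulated in function space \cite{PMRW,Baldassari,UCoS}. In a severely ill-posed problem such as diffuse optical tomography (DOT), the prior decides much of the reconstruction, so it is natural to support a learned prior with a classical one. Schneider et al.\ \cite{Source} do this by running the reverse diffusion with the mixed score
\begin{equation}\label{eq:mixed}
(1-\alpha)\,s(x,t;\mu^y)+\alpha\,s(x,t;\nu^y).
\end{equation}
Here $\mu^y$ is the posterior for the learned prior and $\nu^y$ is the posterior for a Gaussian prior. They derive \eqref{eq:mixed} from the Tikhonov-regularized score matching of \cite{Baptista}, and they report improved reconstructions in limited-view DOT.

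Their interpretation of \eqref{eq:mixed} is that it approximates the score of the geometric mixture $(\mu^y)^{1-\alpha}(\nu^y)^\alpha$. For smooth positive densities, \cite[Theorem 3.2]{Source} bounds the discrepancy by $O(t)$ on bounded sets, with a constant that depends on the dimension. They leave open whether this interpretation, or a tuned value of $\alpha$, survives mesh refinement. The survey \cite{Duong} raises the function-space question again.

The main difficulty is that the two priors are typically mutually singular. In \cite{Source}, one produces piecewise constant inclusions and the other a continuous random field. The geometric mixture of the clean posteriors is then the zero measure. Moreover, the denoised state of the mixed sampler is not a martingale, so it is not clear that the sampler has a limit at all.

It is well known that noising does not commute with geometric mixing \cite{Du,BN,Raza}. The discrepancy is commonly treated as a bias, to be removed by Markov chain steps \cite{Du} or by Feynman--Kac weights \cite{Skreta}. The terminal behaviour of uncorrected samplers has been studied in finite dimensions. Liu and Zuazua \cite{LZ} analyse the singular dynamics driven by mixed scores and obtain a terminal limit for finite atomic laws. Liao \cite{Liao} proves terminal localization for perturbed empirical scores. Support preservation is studied in \cite{Pid} for score errors and in \cite{CWC} for guidance with convex supports. To our knowledge, no earlier result gives a mesh-independent limit for a mixture of the scores of mutually singular measures.

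\subsection{Our contribution}

We work with a linear forward map, exact scores and the continuous-time sampler started from pure noise.

First, we construct the function-space limit of the sampler for every $\alpha<1$ (Theorem \ref{thm:limit}). We assume polynomial bounds on the metric entropy of the compactly supported learned prior and on the spectrum of the Gaussian prior. The only link required between the two is a logarithmic source condition of order $p>1/2$. We bound the error by the sum of a mesh term and a stopping-time term, uniformly for $\alpha$ bounded away from one. This gives a precise sense in which a tuned $\alpha$ is discretization invariant. The limit has the same support as the learned prior, is Lipschitz in the data, and fits data generated from that support as the noise vanishes.

Second, we show that the order $1/2$ is sharp (Theorem \ref{thm:sharp}). At $p=1/2$ the sampler can travel back and forth forever between the ends of a line segment.

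Third, we show that the geometric mixture interpretation fails under refinement for the priors that motivated it (Theorem \ref{thm:collapse}). Take a prior on convex inclusions with polynomial mass near the empty image, and an Ornstein--Uhlenbeck (OU) regularizer. The geometric mixture at the stopping time then concentrates on the empty image, whatever the data, provided the terminal noise level tends to zero at most polynomially fast in the mesh size. The same priors satisfy the hypotheses of Theorem \ref{thm:limit}. So the uncorrected sampler has a nondegenerate limit, while its exactly corrected version does not. The closest precedent we know is the degeneration of total variation priors under refinement found by Lassas and Siltanen \cite{LS}.

\section{Preliminaries}

\subsection{Bayesian inverse problems}

Let $H$ be a real separable Hilbert space and let $A:H\to\R^m$ be bounded and linear. We observe $y=Ax+\epsilon$ with $\epsilon\sim\N(0,\Gamma)$ and $\Gamma$ positive definite. For a prior $\mu$ the posterior is \cite{Stuart}
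\[
\mu^y(dz)=Z^{-1}e^{-\Phi(z)}\mu(dz),\qquad \Phi(z)=\tfrac12\|Az-y\|_\Gamma^2 .
\]
For a covariance $S$ we write $\|w\|_S=\|S^{-1/2}w\|$, with value $+\infty$ outside the Cameron--Martin space $S^{1/2}H$. For a random vector we write $\|X\|_2=(\E\|X\|^2)^{1/2}$. We denote by $W_2$ the quadratic Wasserstein distance, and by $N(K,h)$ the least number of balls of radius $h$ that cover $K$. Constants $c,C>0$ may change from line to line.

\subsection{The Gaussian prior and discretization}

The model-based prior is $\nu=\N(0,S)$. Its posterior is $\nu^y=\N(\bar x,G)$ with $G\le S$. The associated Tikhonov functional satisfies
\begin{equation}\label{eq:J}
J(w):=\tfrac12\|w\|_S^2+\Phi(w)=\tfrac12\|w-\bar x\|_G^2+J(\bar x),\qquad 0\le J(\bar x)\le\Phi(0).
\end{equation}

\begin{assumption}\label{ass}
There are constants $R,C_0,k>0$ and $q\in(0,1)$ such that:
\begin{enumerate}
\item $K=\operatorname{supp}\mu$ is compact, $\|z\|\le R$ on $K$, and $\log N(K,h)\le C_0h^{-k}$ for $0<h\le1$;
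\item $S$ is injective and $\tr S^q\le C_0$.
\end{enumerate}
\end{assumption}

We compare the two priors through the approximation error
\begin{equation}\label{eq:omega}
\omega(\tau)^2=\sup_{z\in K}\min_w\Big\{\|z-w\|^2+\frac{\|w\|_S^2}{\tau}\Big\}
=\sup_{z\in K}\ip{z}{(I+\tau S)^{-1}z}.
\end{equation}
Compactness alone gives $\omega(\tau)\to0$. A bound $\omega(\tau)\le C(1+\log\tau)^{-p}$ is a form of the logarithmic source conditions used for severely ill-posed problems \cite{Hohage}.

For an orthogonal projection $P$, the \emph{discretized problem} is the problem on $PH$ with priors $P_\#\mu$ and $P_\#\nu$ and forward map $A|_{PH}$. We measure its resolution by
\[
a_P^2=\sup_{z\in K}\|z-Pz\|^2+\tr\big((I-P)S\big).
\]
The Cameron--Martin norm of $P_\#\nu$ at $v$ is $\inf\{\|w\|_S:Pw=v\}$. The discretized problem satisfies Assumption \ref{ass} with the same constants, and its function $\omega$ is no larger than \eqref{eq:omega}.

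\subsection{Inclusion priors in diffuse optical tomography}\label{sec:DOT}

Let $\Omega=(0,1)^2$, let $\Omega_0$ be the inscribed disc, and let $H=L^2(\Omega)^2$. The two channels are the changes in absorption and scattering relative to the background. The forward map may be any bounded $A:H\to\R^m$, such as a DOT Jacobian. Let $\nu$ consist of two independent centred OU fields, each with covariance kernel of the form $c_1e^{-c_2|\xi-\xi'|}$. Let $P_n$ be averaging over $n\times n$ pixels, and put $P_\infty=I$.

\begin{definition}
Fix $L\in\mathbb N$. An \emph{inclusion image} is an element of $H$ in which each channel has the form $f(1_{D_1},\dots,1_{D_L})$, with convex sets $D_i\subset\Omega_0$ and a function $f:\{0,1\}^L\to[-1,1]$ such that $f(0)=0$. These images form a compact set, by Blaschke's selection theorem. An \emph{inclusion prior} is any probability measure on this set.
\end{definition}

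The random discs used for training in \cite{Source} are an example.

\begin{lemma}\label{lem:DOT}
Every inclusion prior, together with the OU prior, satisfies Assumption \ref{ass}, and
\[
\omega(\tau)\le C\tau^{-1/8},\qquad a_{P_n}^2\le C/n,\qquad \|\nabla w\|_{L^4(\Omega)}\le C\|w\|_S .
\]
Moreover, for $\tau\ge2$ and $\ell=\min\{n,\sqrt\tau\}$,
\begin{equation}\label{eq:entropy}
\log N\big(P_nK,\tfrac12\tau^{-1/2}\big)\le C\ell\log\tau .
\end{equation}
\end{lemma}

\begin{proof}
The Fourier transform of the OU kernel is comparable to $(1+|\xi|^2)^{-3/2}$. So in each channel $\|\cdot\|_S$ is equivalent to the norm of the space of restrictions of $H^{3/2}(\R^2)$. The gradient bound follows from $H^{1/2}(\R^2)\subset L^4(\R^2)$.

For $h\le 1$, the $h$-neighbourhood of $\bigcup\partial D_i$ has area at most $Ch$. Mollifying $z\in K$ at scale $h$ therefore gives $w$ with $\|z-w\|^2\le Ch$ and $\|w\|_S^2\le Ch^{-3}$. The choice $h=\tau^{-1/4}$ bounds $\omega$. In the same way, at most $Cn$ pixels meet $\bigcup\partial D_i$, so $\|z-P_nz\|^2\le C/n$. The kernel is Lipschitz, so $\tr((I-P_n)S)\le C/n$. Since $P_n$ has rank $2n^2$, the $j$th eigenvalue of $S$ is $O(j^{-3/2})$, and we may take $q=3/4$.

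The convex subsets of a square can be covered by $\exp(Ch^{-1/2})$ Hausdorff balls of radius $h$ \cite{Bronshtein}. Two convex sets at Hausdorff distance $h$ differ by area $O(h)$. Hence $\log N(K,h)\le C/h$. This gives Assumption \ref{ass} with $k=1$, and \eqref{eq:entropy} when $n\ge\sqrt\tau$.

Now let $n<\sqrt\tau$. A channel of $P_nz$ is determined by the at most $Cn$ boundary pixels, the run of pixels contained in each $D_i$ in each row, and at most $Cn+2^L$ numbers in $[-1,1]$. There are at most $(n+1)^{Cn}$ combinatorial choices. Rounding the numbers gives \eqref{eq:entropy}.
\end{proof}

\subsection{Posterior sampling with the mixed score}

We take the diffusion noise to be white in $H$. Another noise covariance is covered by letting $H$ be its Cameron--Martin space, provided the assumptions hold there. Let $W$ be a cylindrical Wiener process on $H$, let $\alpha\in[0,1)$, and put $\gamma=1-\alpha$. Define
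\begin{gather*}
\rho_{\tau,Y}(dz)\propto\exp\big(\ip zY-\tfrac\tau2\|z\|^2-\Phi(z)\big)\,\mu(dz),\\
r(\tau,Y)=\int z\,\rho_{\tau,Y}(dz),\qquad g(\tau,Y)=(I+\tau G)^{-1}(\bar x+GY).
\end{gather*}
Thus $r$ and $g$ are the conditional means of $x$ given $\tau x+W_\tau=Y$, for $x\sim\mu^y$ and $x\sim\nu^y$ respectively. The \emph{mixed-score sampler} is
\begin{equation}\label{eq:SDE}
dY_\tau=b(\tau,Y_\tau)\,d\tau+dW_\tau,\qquad Y_0=0,\qquad b=\gamma r+\alpha g.
\end{equation}
This is the reverse equation of \cite{Source} with score \eqref{eq:mixed}, started at $t=\infty$ and written in the coordinates of stochastic localization \cite{Eldan,Montanari}. To see this, put $\tau=(e^t-1)^{-1}$ and multiply the state by $(e^{t/2}-e^{-t/2})^{-1}$.

We write $b_\tau=b(\tau,Y_\tau)$, and similarly $r_\tau$, $g_\tau$ and $\rho_\tau$. When the sampler is stopped at $\tau$, its output is the denoised state $b_\tau$. For the discretized problem we denote the law of this output by $\pi^y_{\alpha,P,\tau}$.

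The pairing $\ip z{W_\tau}$ is defined by its series in a fixed orthonormal basis. Almost surely, the series converges locally uniformly in $\tau$ for $\mu$-almost every $z$. By Doob's inequality and Fubini's theorem, $\sup_{s\le\tau}e^{|\ip z{W_s}|}$ is almost surely $\mu$-integrable. The derivatives of $r$ and $g$ along $H$ are covariance operators, of norm at most $R^2$ and $\|S\|$. So $Y-W$ solves an ordinary differential equation in $H$ with globally Lipschitz right-hand side, and \eqref{eq:SDE} has a unique solution for all $\tau$.

We separate the noise by writing $Y_\tau=\tau U_\tau+W_\tau$. Then
\begin{equation}\label{eq:U}
U_\tau=\frac1\tau\int_0^\tau b_s\,ds,\qquad \tau\frac{dU_\tau}{d\tau}=b_\tau-U_\tau .
\end{equation}
Correspondingly $g_\tau=\bar g_\tau+\zeta_\tau$, where
\[
\bar g_\tau=(I+\tau G)^{-1}(\bar x+\tau GU_\tau),\qquad \zeta_\tau=(I+\tau G)^{-1}GW_\tau .
\]
If $s_1\ge s_2\ge\cdots$ are the eigenvalues of $S$, then
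\begin{equation}\label{eq:zeta}
\|\zeta_\tau\|_2^2=\tr\big(\tau G^2(I+\tau G)^{-2}\big)\le\sum_j\min\{s_j,\tau^{-1}\}\le\min\{\tr S,\,C_0\tau^{q-1}\}.
\end{equation}

\begin{lemma}\label{lem:basic}
Let Assumption \ref{ass} hold and let $\alpha\le\alpha_0<1$.
\begin{enumerate}
\item The norms $\|b_\tau\|_2$, $\|g_\tau\|_2$ and $\|U_\tau\|_2$ are bounded in terms of $R$, $\tr S$, $\|\bar x\|$ and $\alpha_0$ only.
\item If $d\tilde Y=\tilde b_\tau\,d\tau+dW$ and $\tilde Y_0=0$, with $\tilde b$ adapted, then the path laws on $[0,\tau]$ satisfy
\[
\mathrm{KL}\big(\Law(\tilde Y)\,\|\,\Law(Y)\big)\le\frac12\int_0^\tau\|\tilde b_s-b(s,\tilde Y_s)\|_2^2\,ds .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The number $B=\sup_{s\le\tau}\|b_s-\bar x\|_2$ is finite by Gronwall's inequality. We have $\|\bar g_s-\bar x\|_2\le\|U_s-\bar x\|_2\le B$. Therefore $B\le\gamma(R+\|\bar x\|)+\alpha(B+\sqrt{\tr S})$, which bounds $B$.

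(2) The process $\tilde Y$ solves \eqref{eq:SDE} with $W$ replaced by $W+\int_0^\cdot(\tilde b_s-b(s,\tilde Y_s))\,ds$. A Wiener process with an adapted drift has relative entropy at most half the expected energy of the drift. This is \cite[Proposition 1]{Lehec}, which extends to $H$ through finite sets of coordinates. Applying the solution map cannot increase relative entropy.
\end{proof}

\section{The function-space limit of the regularized sampler}

\begin{theorem}\label{thm:limit}
Let Assumption \ref{ass} hold, and suppose that for some $p>1/2$
\begin{equation}\label{eq:source}
\omega(\tau)\le C_0(1+\log\tau)^{-p},\qquad\tau\ge1 .
\end{equation}
Put $\delta(\tau)=(1+\log\tau)^{1/2-p}$ and fix $\alpha_0<1$. For every $y$ and every $\alpha\in[0,\alpha_0]$, the output $b_\tau$ converges in mean square as $\tau\to\infty$. The law $\pi^y_\alpha$ of the limit has the following properties.
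\begin{enumerate}
\item[(a)] For all $\tau\ge1$ and all projections with $a_P\le1$,
\[
W_2\big(\pi^y_{\alpha,P,\tau},\pi^y_\alpha\big)\le C\big(\delta(\tau)+\delta(1/a_P)\big).
\]
\item[(b)] We have $\pi_0^y=\mu^y$. For $\alpha,\alpha'\in[0,\alpha_0]$,
\[
W_2(\pi^y_\alpha,\pi^y_{\alpha'})\le C\delta\big(1/|\alpha-\alpha'|\big),\qquad
\|\pi^y_\alpha-\pi^{y'}_\alpha\|_{\rm TV}\le C|y-y'| .
\]
\item[(c)] The support of $\pi^y_\alpha$ is $K$.
\item[(d)] Replace $\Gamma$ by $\sigma^2\Gamma$, and let $y_\sigma\to Ax^\dagger$ as $\sigma\to0$, where $x^\dagger\in K$. Then $\int|Ax-Ax^\dagger|^2\,\pi_\alpha^{y_\sigma}(dx)\to0$. If no other point of $K$ has image $Ax^\dagger$, then $\pi_\alpha^{y_\sigma}$ converges to the point mass at $x^\dagger$.
\end{enumerate}
Here $\delta(\infty)=0$. The constants depend only on $A$, $\Gamma$, $\alpha_0$, a bound on the data, and the constants in the hypotheses. If $\omega(\tau)\le C_0\tau^{-\beta}$ for some $\beta>0$, then the bounds hold with $\delta(\tau)=\tau^{-\beta'}$ for some $\beta'=\beta'(\beta,k,q,\alpha_0)>0$.
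\end{theorem}

By Lemma \ref{lem:DOT}, every inclusion prior falls under the last statement. For such priors the error is $O(\tau^{-\beta'}+n^{-\beta'/2})$.

\begin{theorem}\label{thm:sharp}
Let $H$ be infinite-dimensional, and let $S$ satisfy Assumption \ref{ass}(2) and $\sup_j s_j/s_{j+1}<\infty$. Let $A=0$ and $\alpha\in(0,1)$. There is a line segment $K$ with $\omega(\tau)\le C(1+\log\tau)^{-1/2}$ such that, for $\mu$ uniform on $K$, the law of $b_\tau$ has no weak limit as $\tau\to\infty$.
\end{theorem}

\begin{remark}
By (a) and (b), the curves $\alpha\mapsto\pi^y_{\alpha,P,\tau}$ converge uniformly on $[0,\alpha_0]$ to a continuous curve. Suppose that $\alpha\in[0,\alpha_0]$ is tuned by minimizing a $W_2$-continuous criterion, such as the mean squared error for a held-out target. As $a_P\to0$ and $\tau\to\infty$, every accumulation point of the tuned values minimizes the criterion in function space.

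Part (c) also limits what the regularization can do. For $\alpha<1$, the Gaussian score redistributes mass within $K$ and creates no new images in the limit. With the exact score of a finite set of inclusion images, the limit is almost surely one of those images.
\end{remark}

\subsection{A dimension-free energy estimate}

The proofs rest on the quantity
\begin{equation}\label{eq:Psi}
\Psi_\tau=-\log\int\exp\big(\ip z{W_\tau}-\tfrac\tau2\|z-U_\tau\|^2-\Phi(z)\big)\,\mu(dz).
\end{equation}
The ratio $\Psi_\tau/\tau$ acts as a smoothed squared distance from $U_\tau$ to $K$. It omits the energy of the white noise, which is infinite. We use it to control
\[
D(\tau)=\E\Big[\frac12\int\|z-U_\tau\|^2\rho_\tau(dz)+\frac{\Phi(r_\tau)}{\tau}\Big].
\]
To keep track of the observation noise, we also introduce
\[
\omega_A(\tau)^2=\sup_{z\in K}\inf_w\Big\{\|z-w\|^2+\frac{\|w\|_S^2+\|A(z-w)\|_\Gamma^2}{\tau}\Big\}.
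\]
For $\tau\ge1$ we have $\omega_A\le(1+\|\Gamma^{-1/2}A\|)\,\omega$.

Put $\kappa=(1-\alpha_0)^2$ and $\theta=\min\{1-q,\,2/(k+4)\}$. We consider two choices of rate functions:
\begin{align*}
&\text{logarithmic:}&&\varphi(\tau)=(1+\log\tau)^{-p},\quad \psi(\tau)=(1+\log\tau)^{1/2-p},\quad p>0;\\
&\text{algebraic:}&&\varphi(\tau)=\psi(\tau)=\tau^{-\beta},\quad 0<2\beta<\min\{\kappa,\theta\}.
\end{align*}

\begin{lemma}\label{lem:key}
Let Assumption \ref{ass} hold, let $\alpha\le\alpha_0<1$, and suppose that $\omega_A\le C_1\varphi$ on $[1,\infty)$. Let $Y_\tau=\tau U_\tau+W_\tau$ satisfy the differential equation in \eqref{eq:SDE} for $\tau\ge\tau_*\ge1$, from an adapted square-integrable value $U_{\tau_*}$. Suppose that $\E\Psi_{\tau_*}\le e_*\tau_*$ with $e_*\ge0$, and put $\eta(\tau)^2=e_*(\tau_*/\tau)^\kappa$. Then for $\tau\ge\tau_*$,
\begin{equation}\label{eq:key1}
D(\tau)+\|b_\tau-U_\tau\|_2^2+\int_\tau^\infty\|b_s-U_s\|_2^2\,\frac{ds}s\le C\big(\eta(\tau)^2+\varphi(\tau)^2\big).
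\end{equation}
In the algebraic case, and in the logarithmic case with $p>1/2$, there is a $K$-valued random variable $X$ such that
\begin{equation}\label{eq:key2}
\|X-U_\tau\|_2+\|X-b_\tau\|_2+\|X-r_\tau\|_2\le C\big(\eta(\tau)+\psi(\tau)\big).
\end{equation}
The constants depend only on $C_1$, $\varphi$, $\alpha_0$ and the constants in Assumption \ref{ass}.
\end{lemma}

\begin{proof}
We omit the subscript $\tau$.

\emph{Step 1: the evolution of $\Psi$.} Write $\Psi=\frac\tau2\|U\|^2-\Lambda$, where
\[
\Lambda=\log\int e^{\ip zY-\tau\|z\|^2/2-\Phi(z)}\mu(dz).
\]
It\^o's formula and the stochastic Fubini theorem give $d\Lambda=\ip r{dY}-\frac12\|r\|^2d\tau$. By \eqref{eq:U}, the derivative of $\frac\tau2\|U\|^2$ is $\ip Ub-\frac12\|U\|^2$. Since $r$ is bounded, the stochastic integral is a martingale. Thus
\begin{equation}\label{eq:dPsi}
\frac d{d\tau}\E\Psi=\E\Big[\tfrac12\|r-U\|^2+\ip{U-r}{b-U}\Big].
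\end{equation}

\emph{Step 2: $\Psi$ controls $D$.} Let $\Xi=\log\int e^{\ip zW}\mu(dz)$. By the definition of $\rho$ and Jensen's inequality,
\[
\Psi+\Xi=\log\int e^{\tau\|z-U\|^2/2+\Phi(z)}\rho(dz)\ge\frac\tau2\int\|z-U\|^2\rho(dz)+\Phi(r).
\]
Choose a minimal $h$-net of $K$ in the ball of radius $R$, and let $\hat z$ be a net point nearest to $z$. Then
\[
\Xi\le\max_{\hat z}\ip{\hat z}W+\log\int e^{\ip{z-\hat z}W}\mu(dz).
\]
The Gaussian maximal inequality and Jensen's inequality give
\[
\E\Xi\le R\sqrt{2\tau\log N(K,h)}+\tau h^2/2 .
\]
Take $h=\tau^{-1/(k+4)}$ and put $e(\tau)=\E\Psi_\tau/\tau$. We obtain
\begin{equation}\label{eq:De}
0\le\E\Big[\tfrac12\|r-U\|^2+\frac{\Phi(r)}\tau\Big]\le D\le e+C\tau^{-\theta}.
\end{equation}

\emph{Step 3: decay of the energy.} Consider the Moreau envelope
\[
M_\tau(x)=\min_w\big\{\tfrac12\|x-w\|^2+J(w)/\tau\big\}.
\]
It is nonnegative, convex in $x$ and nonincreasing in $\tau$. By \eqref{eq:J}, the minimizer at $x=U$ is $\bar g$, so $\nabla M_\tau(U)=U-\bar g$. Convexity gives
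\begin{equation}\label{eq:convex}
\ip{U-r}{\bar g-U}\le M_\tau(r)-M_\tau(U)\le M_\tau(r).
\end{equation}
The infimum in the definition of $\omega_A$ is a continuous convex function of $z$. It is therefore at most $\omega_A^2$ at the barycentre $r$. Also
\[
\Phi(w)\le(1+\gamma)\Phi(r)+\tfrac12(1+\gamma^{-1})\|A(r-w)\|_\Gamma^2 .
\]
It follows that
\begin{equation}\label{eq:Mr}
M_\tau(r)\le(1+\gamma)\Phi(r)/\tau+C\varphi^2.
\end{equation}

Insert $b-U=\gamma(r-U)+\alpha(\bar g-U)+\alpha\zeta$ into \eqref{eq:dPsi}. Use \eqref{eq:convex}, \eqref{eq:Mr}, \eqref{eq:zeta} and
\[
\alpha\ip{U-r}\zeta\le\tfrac\gamma2\|r-U\|^2+\tfrac1{2\gamma}\|\zeta\|^2 .
\]
Since $\alpha\le\alpha(1+\gamma)=1-\gamma^2\le1-\kappa$, we find
\[
\frac d{d\tau}\E\Psi\le\E\Big[\frac\alpha2\|r-U\|^2+\alpha(1+\gamma)\frac{\Phi(r)}\tau\Big]+C\varphi^2\le(1-\kappa)D+C\varphi^2 .
\]
With \eqref{eq:De}, this gives $\tau e'\le-\kappa e+C\varphi^2$. Both choices of $\varphi$ satisfy
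\[
\int_1^\tau(s/\tau)^\kappa\varphi(s)^2\,\frac{ds}s\le C\varphi(\tau)^2 .
\]
Hence $e\le\eta^2+C\varphi^2$, and \eqref{eq:De} gives the bound on $D$. Next,
\[
\tfrac12\|U-\bar g\|^2\le M_\tau(U)\le\|U-r\|^2+2M_\tau(r).
\]
So $\E M_\tau(U)$ and $\|b-U\|_2^2$ are also at most $C(\eta^2+\varphi^2)$.

\emph{Step 4: dissipation.} Let $\mathcal E=\gamma e+\alpha\,\E M_\tau(U)$. From \eqref{eq:dPsi}, \eqref{eq:De} and \eqref{eq:U},
\[
\tau e'\le\E\ip{U-r}{b-U}+C\tau^{-\theta},\qquad
\tau\frac d{d\tau}M_\tau(U)\le\ip{U-\bar g}{b-U}.
\]
Now $\gamma(U-r)+\alpha(U-\bar g)=U-b+\alpha\zeta$. Therefore
\[
\tau\mathcal E'\le-\tfrac12\|b-U\|_2^2+C\tau^{-\theta}.
\]
Steps 2 and 3 show that $-C\tau^{-\theta}\le\mathcal E\le C(\eta^2+\varphi^2)$. Integrating from $\tau$ to infinity completes the proof of \eqref{eq:key1}.

\emph{Step 5: finite length.} We convert dissipation into length by a dyadic argument familiar from the convergence theory of gradient flows (compare \cite{Simon}). Let $\tau_j=\tau\exp(2^j-1)$. By the Cauchy--Schwarz inequality on each $[\tau_j,\tau_{j+1}]$ and \eqref{eq:key1},
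\[
\int_\tau^\infty\|b_s-U_s\|_2\,\frac{ds}s\le C\sum_{j\ge0}2^{j/2}\big(\eta(\tau_j)+\varphi(\tau_j)\big)\le C\big(\eta(\tau)+\psi(\tau)\big).
\]
In the logarithmic case the last step is the inequality
\[
\sum_{j\ge0}2^{j/2}(\log\tau+2^j)^{-p}\le C(1+\log\tau)^{1/2-p},
\]
which holds for $p>1/2$. By \eqref{eq:U}, $U_\tau$ converges in mean square to some $X$ at the stated rate. The other two terms of \eqref{eq:key2} are controlled by \eqref{eq:key1} and \eqref{eq:De}. Finally $\E\operatorname{dist}(U_\tau,K)^2\le2D(\tau)\to0$, so $X\in K$.
\end{proof}

For the sampler started from $Y_0=0$, identity \eqref{eq:dPsi} holds on all of $(0,\infty)$. Lemma \ref{lem:basic}(1) then gives the initial bound
\begin{equation}\label{eq:init}
\E\Psi_\tau\le\log(1/Z)+C\tau,
\end{equation}
where $C$ depends only on $R$, $\tr S$, $\|\bar x\|$ and $\alpha_0$.

\subsection{Comparison with the discretized sampler}

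The next lemma compares the two samplers at a finite time. Its constant grows polynomially in $\tau$, whereas Gronwall's inequality would give exponential growth. A superscript $P$ marks objects of the discretized problem.

\begin{lemma}\label{lem:mesh}
In the setting of Theorem \ref{thm:limit}, for $\tau\ge1$ and $a_P\le1$,
\[
W_2\big(\Law(r_\tau),\Law(r^P_\tau)\big)^2\le C\tau^{5/2}a_P .
\]
\end{lemma}

\begin{proof}
Write $a=a_P$. By \eqref{eq:J}, $\|\bar x^P\|^2\le2\|S\|\Phi(0)$, so Lemma \ref{lem:basic}(1) holds uniformly in $P$. Drive the discretized sampler by $PW$, and put
\[
\tilde Y_s=Y^P_s+(I-P)W_s=sU^P_s+W_s .
\]
This process has drift $b^P_s$. We compare that drift with $b(s,\tilde Y_s)$.

We have $r^P_s=\int Pz\,\tilde\rho(dz)$, where
\[
\tilde\rho(dz)\propto\exp\big(\ip{Pz}{Y^P_s}-\tfrac s2\|Pz\|^2-\Phi(Pz)\big)\mu(dz).
\]
Moreover $\rho_{s,\tilde Y_s}\propto e^f\tilde\rho$, with
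\[
f(z)=\ip{z-Pz}{W_s}-\tfrac s2\|z-Pz\|^2-\Phi(z)+\Phi(Pz).
\]
Conditionally on $PW$, the measure $\tilde\rho$ is fixed and $f(z)$ is Gaussian, with variance at most $sa^2$ and mean $O(a+sa^2)$. If $(1+s)a^2\le1$, it follows that $\E[(e^{f(z)}-1)^2\mid PW]\le C(1+s)a^2$. The $L^1$ distance between $\rho_{s,\tilde Y_s}$ and $\tilde\rho$ is at most $2\int|e^f-1|\,d\tilde\rho$. Thus
\begin{equation}\label{eq:rP}
\|r(s,\tilde Y_s)-r^P_s\|_2^2\le C(1+s)a^2 .
\end{equation}
If $(1+s)a^2>1$, the same bound holds because both terms have norm at most $R$.

For the Gaussian part, put $T=S^{1/2}$. Then
\[
g(s,\tilde Y_s)=F\big(A^*\Gamma^{-1}y+\tilde Y_s\big),\qquad
F=T\big(I+T^*(A^*\Gamma^{-1}A+sI)T\big)^{-1}T^* .
\]
The same formula with $PT$ in place of $T$ gives $g^P_s$. Since $\|T-PT\|_{\rm HS}\le a$, the resolvent identity gives $\|F-F^P\|_{\rm HS}\le C(1+s)a$. Hence $\|g(s,\tilde Y_s)-g^P_s\|_2^2\le C(1+s)^4a^2$.

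By Lemma \ref{lem:basic}(2) and Pinsker's inequality, the laws of $\tilde Y_\tau$ and $Y_\tau$ are within $C\tau^{5/2}a$ in total variation. As $r$ is bounded, this and \eqref{eq:rP} prove the lemma.
\end{proof}

\subsection{Proofs of the convergence theorem and its sharpness}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
In the algebraic case, decrease $\beta$ so that Lemma \ref{lem:key} applies, and put $\beta'=\beta/5$. In both cases $\psi(\tau)\le\psi(\tau^{1/5})\le C\delta(\tau)$ for $\tau\ge1$.

Apply Lemma \ref{lem:key} with $\tau_*=1$, both to the original and to the discretized problem. By \eqref{eq:init}, $e_*$ can be chosen independently of $P$, and then $\eta\le C\psi$. We obtain limits $X$ and $X^P$, and \eqref{eq:key2} holds for both with right-hand side $C\psi(\tau)$.

(a) By Lemma \ref{lem:mesh}, for every $s\ge1$,
\[
W_2\big(\Law(X^P),\Law(X)\big)\le C\psi(s)+C(s^{5/2}a_P)^{1/2}.
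\]
Take $s=a_P^{-1/5}$. The last term is then $Cs^{-5/4}\le C\psi(s)$. Adding the bound $\|b^P_\tau-X^P\|_2\le C\psi(\tau)$ proves (a).

(b) For $\alpha=0$, the process $Y$ has the law of $(\tau x+W_\tau)_{\tau\ge0}$ with $x\sim\mu^y$, by the innovations theorem. Martingale convergence gives $\pi^y_0=\mu^y$.

The drifts for $\alpha$ and $\alpha'$ differ by $(\alpha-\alpha')(g-r)$. By Lemma \ref{lem:basic}, the corresponding laws of $Y_s$ are within $C\sqrt s\,|\alpha-\alpha'|$ in total variation. The argument for (a) now applies with $|\alpha-\alpha'|$ in place of $a_P$.

The drift depends on $(y,Y)$ only through $A^*\Gamma^{-1}y+Y$, which is the observation behind \cite{UCoS}. Let $Y$ be the sampler for $y$. Put $v=A^*\Gamma^{-1}(y-y')$ and $\tilde Y_\tau=Y_\tau+\min\{\tau,1\}v$. Then
\[
b^{y'}(\tau,\tilde Y_\tau)=b^y\big(\tau,Y_\tau-(1-\tau)_+v\big).
\]
So the drift of $\tilde Y$ differs from $b^{y'}(\tau,\tilde Y_\tau)$ by at most $C\|v\|$ for $\tau<1$. For $\tau\ge1$ both equal $b_\tau$. By Lemma \ref{lem:basic}(2) and Pinsker's inequality, the outputs for $y$ and $y'$ at any $\tau\ge1$ are within $C\|v\|$ in total variation. This bound passes to weak limits.

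(c) We already know that $X\in K$. Fix $z_*\in K$. Let $\tilde Y$ have the constant drift $z_*$ up to time $\tau_*$ and follow \eqref{eq:SDE} afterwards, so that $\tilde U_{\tau_*}=z_*$. Restrict the integral in \eqref{eq:Psi} to the ball $B$ of radius $h$ about $z_*$. Jensen's inequality gives
\[
\frac{\E\tilde\Psi_{\tau_*}}{\tau_*}\le\frac{h^2}2+\frac{\sup_K\Phi-\log\mu(B)}{\tau_*}.
\]
By \eqref{eq:key2}, the limit $\tilde X$ satisfies $\|\tilde X-z_*\|_2\le Ch$ once $\tau_*$ is large. By Lemma \ref{lem:basic}(2), the relative entropy of $\Law(\tilde b_\tau)$ with respect to $\Law(b_\tau)$ is bounded uniformly in $\tau>\tau_*$. Lower semicontinuity gives $\Law(\tilde X)\ll\pi^y_\alpha$. Hence $\pi^y_\alpha$ charges the ball of radius $2Ch$ about $z_*$, for every $h>0$.

(d) The Cameron--Martin space is dense and $A$ has finite rank. So there is a linear map $A^+:AH\to S^{1/2}H$ with $AA^+=I$. Replacing $w$ by $w+A^+A(z-w)$ makes $A(z-w)$ vanish. This shows that $\omega_A\le C\omega$ on $[1,\infty)$, uniformly in $\sigma$.

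With $T=\Gamma^{-1/2}AS^{1/2}$ we have $\bar x=S^{1/2}T^*(TT^*+\sigma^2I)^{-1}\Gamma^{-1/2}y_\sigma$. This is bounded as $\sigma\to0$, because $T$ has finite rank. By \eqref{eq:init}, Lemma \ref{lem:key} applies with $\tau_*=1+\log(1/Z)$, and with $e_*$ and $C$ independent of $\sigma$.

Every ball about $x^\dagger$ has positive prior mass, so $\sigma^2\tau_*\to0$. At $\tau=\sigma^{-2}$ we therefore have $\eta(\tau)\to0$. Hence $\|X-r_\tau\|_2\to0$ and
\[
\E\|Ar_\tau-y_\sigma\|_\Gamma^2\le2D(\tau)\to0 .
\]
This proves the first claim. The second follows from the compactness of $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\epsilon\le1/2$ be small and $B$ large. Put $u_j=B\epsilon^{-2j}$ for $j\ge0$. By the hypothesis on the spectrum, there are orthonormal eigenvectors $e_j$ of $S$ with eigenvalues in $[ce^{-u_j},e^{-u_j}]$. Let $K$ be the segment joining
\[
z_0=\sum_{j\text{ even}}\epsilon^je_j\qquad\text{and}\qquad z_1=\sum_{j\text{ odd}}\epsilon^je_j .
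\]
Then $1\le\|z_0-z_1\|\le2$. Write $u=\log\tau$ and $T_u=(I+\tau S)^{-1}$. For $u\ge1$,
\[
\omega(\tau)^2\le\sum_{j:\,u_j\ge u/2}\epsilon^{2j}+Ce^{-u/2}\le\frac{CB}u,
\]
which is the required source condition. From now on, $c$ and $C$ do not depend on $\epsilon$, $B$ or $j$.

Let $\Pi$ be the metric projection onto $K$, and let $e$ be a unit vector along $K$. The measure $\rho_\tau$ is a normal law of variance $1/\tau$ conditioned on the segment. Its mode is $\Pi(U+\tau^{-1}\ip e{W_\tau}e)$. Integration by parts shows that its mean square distance from the mode is at most $1/\tau$. Thus $\|r-\Pi U\|_2\le2\tau^{-1/2}$. Since $\bar x=0$ and $G=S$, equations \eqref{eq:U} and \eqref{eq:zeta} give
\[
\frac{dU}{du}=-\gamma(U-\Pi U)-\alpha T_uU+\xi_u,\qquad\|\xi_u\|_2\le Ce^{-cu}.
\]

Fix $j\ge1$. Let $z_*$ be the endpoint with no $e_j$ component, let $z'$ be the other endpoint, and put $v=U-z_*$. Write $v_j=\ip v{e_j}$ and $d=\|U-\Pi U\|$. Since $K$ is convex and $T_u\ge0$,
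\[
\ip v{U-\Pi U}\ge d^2,\qquad 2\ip v{T_uU}\ge\ip v{T_uv}-\ip{z_*}{T_uz_*}.
\]
For $u\in[u_j/2,u_j]$ we have
\[
\ip v{T_uv}\ge\tfrac12v_j^2,\qquad\ip{z_*}{T_uz_*}\le2\epsilon^{2j+2}+Ce^{-u_j/4}.
\]
Write $\Pi U-z_*=\lambda(z'-z_*)$ with $\lambda\in[0,1]$. Taking the $e_j$ component gives $\lambda\epsilon^j\le|v_j|+d$. Hence $\|v\|\le2\lambda+d\le3\epsilon^{-j}(|v_j|+d)$.

Also $\|v\|_2\le C$, by Lemma \ref{lem:basic}(1). Combining these bounds, on $[u_j/2,u_j]$ we have
\[
\frac d{du}\|v\|_2^2\le-c\epsilon^{2j}\|v\|_2^2+2\epsilon^{2j+2}+Ce^{-cu_j}.
\]
At $u=u_j$ this gives $\|v\|_2^2\le Ce^{-cB}+C\epsilon^2+o(1)$ as $j\to\infty$. Choose $\epsilon$ and $B$ so that the first two terms add up to less than $1/100$.

By \eqref{eq:key1} with $p=1/2$, $\|b_\tau-U_\tau\|_2\to0$. So for large $j$, the output at $\tau=e^{u_j}$ lies within $1/3$ of $z_*$ with probability greater than $3/4$. The point $z_*$ alternates between $z_0$ and $z_1$, so there is no weak limit.
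\end{proof}

\section{Collapse of the geometric mixture}

Let $\alpha\in(0,1)$. Let $f_\mu$ and $f_\nu$ be the densities of the laws of $\tau x+W_\tau$ for $x\sim\mu^y$ and $x\sim\nu^y$. We take them with respect to the law $\mathbb W$ of $\tau\bar x+W_\tau$. The \emph{geometric mixture at time $\tau$} is the probability measure
\[
\G(dY)\propto f_\mu(Y)^{1-\alpha}f_\nu(Y)^\alpha\,\mathbb W(dY).
\]
It is defined even when the clean posteriors are mutually singular. Its score is exactly \eqref{eq:mixed}, and it is the law that the correctors of \cite{Du,Skreta} aim to produce at the stopping time. We write $\G_{n,\tau}$ for this measure in the problem discretized by $P_n$. As for the sampler, the output is $b(\tau,Y)$.

\begin{theorem}\label{thm:collapse}
In the setting of Section \ref{sec:DOT}, let $\mu$ be an inclusion prior such that, for some $c_0,k_0>0$,
\begin{equation}\label{eq:small}
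\mu(\|z\|\le h)\ge c_0h^{k_0},\qquad0<h\le1 .
\end{equation}
Fix any $A$, $\Gamma$, $y$, any $\alpha\in(0,1)$ and any $a>0$. There are $c,C>0$ such that for all $n\in\mathbb N\cup\{\infty\}$ and $\tau\ge2$,
\[
\G_{n,\tau}\big(\|b^{P_n}(\tau,Y)\|>a\big)\le\exp\big(C\ell\log\tau-c\ell^{6/5}\big),\qquad\ell=\min\{n,\sqrt\tau\}.
\]
In particular, the output tends in probability to the empty image $0$ whenever $n,\tau\to\infty$ with $(\log\tau)^5/n\to0$.
\end{theorem}

\begin{remark}
The prior of \cite{Source} has at most six discs with contrasts uniform on $(0,1)$, so it satisfies \eqref{eq:small}. Suppose that the diffusion uses the identity covariance on pixel vectors and is stopped at a fixed time $t=\varepsilon$. In the normalization of $L^2(\Omega)$ this means $\tau=n^2/(e^\varepsilon-1)$. So Theorems \ref{thm:limit} and \ref{thm:collapse} both apply when only the mesh is refined.

In that limit the uncorrected output converges to $\pi^y_\alpha$, which has support $K$. Any corrected sampler whose terminal state is within $o(1)$ of $\G_{n,\tau}$ in total variation returns the empty image in the limit. This does not contradict \cite[Theorem 3.2]{Source}, which concerns smooth positive densities in fixed dimension.
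\end{remark}

The proof needs two lemmas. The first shows that $\G$ penalizes each image exponentially in its roughness
\[
\mathcal K_\tau(z)=\min_w\big\{\tau\|z-w\|^2+\|w\|_S^2\big\}.
\]
The energy estimate for the sampler involves the same quantity divided by $\tau$. This factor accounts for the difference between the two limits. Let $\V_z$ denote the measure $\G$ obtained when $\mu^y$ is replaced by the point mass at $z$.

\begin{lemma}\label{lem:laplace}
Let Assumption \ref{ass} hold and let $0\in K$. For every Borel set $B\subset K$ and every event $\mathcal A$,
\[
\E_\G\big[\rho_{\tau,Y}(B)1_{\mathcal A}\big]\le C\,\frac{N(K,\frac12\tau^{-1/2})}{\mu(\|z\|\le\tau^{-1/2})}\,\sup_{z\in B}e^{-\alpha\gamma\mathcal K_\tau(z)/4}\,\V_z(\mathcal A)^\alpha .
\]
Moreover, for $a>0$, $\|z\|\le a$ and $\tau\ge\tau_a$,
\begin{equation}\label{eq:gconc}
\V_z\big(\|g(\tau,Y)\|>3a\big)\le e^{-\gamma\tau a^2/2}.
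\end{equation}
The constant $C$ depends only on $\alpha$ and $\sup_K\Phi$. The threshold $\tau_a$ depends in addition on $a$, $C_0$ and $q$.
\end{lemma}

\begin{proof}
Put $\tilde z=z-\bar x$ and $\tilde Y=Y-\tau\bar x$. Then $f_\mu=\int f_z\,\mu^y(dz)$, where
\[
f_z=\exp\big(\ip{\tilde z}{\tilde Y}-\tfrac\tau2\|\tilde z\|^2\big),\qquad
f_\nu\propto\exp\big(\tfrac12\ip{\tilde Y}{G(I+\tau G)^{-1}\tilde Y}\big).
\]
Under the probability measure $\V\propto f_\nu^\alpha\,\mathbb W$, the vector $\tilde Y$ is centred Gaussian with covariance
\[
\Sigma=\tau(I+\tau G)(I+\gamma\tau G)^{-1}\le(\tau/\gamma)I .
\]
Put $T=\tau I-\gamma\Sigma=\alpha\tau(I+\gamma\tau G)^{-1}$ and $Q(z)=\ip{\tilde z}{T\tilde z}$. Gaussian integration gives
\begin{equation}\label{eq:tilt}
f_z^\gamma\,\V=e^{-\gamma Q(z)/2}\,\V_z,\qquad Y\sim\N(\tau z-T\tilde z,\Sigma)\ \text{ under }\V_z .
\end{equation}
By \eqref{eq:J},
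\[
Q(z)=\frac\alpha\gamma\Big(\min_w\big\{\gamma\tau\|z-w\|^2+2J(w)\big\}-2J(\bar x)\Big).
\]
Consequently $Q(z)\ge\alpha\mathcal K_\tau(z)-C$ and $Q(0)\le C$.

Let $\|v\|\le\tau^{-1/2}$. Then $\log(f_{z+v}/f_z)=\ip v{Y-\tau z}-\frac\tau2\|v\|^2$. Under $\V_z$ this is Gaussian with variance at most $1/\gamma$. Since $0\le T\le\tau I$, its mean lies between $-\sqrt{Q(z)}-\frac12$ and $\sqrt{Q(z)}$.

Partition $B$ into at most $N(K,\frac12\tau^{-1/2})$ sets $B_i$ of diameter at most $\tau^{-1/2}$. Choose $z_i\in B_i$, and put $F_i=\int_{B_i}f_z\,\mu^y(dz)$. By \eqref{eq:tilt} and H\"older's inequality,
\begin{align*}
\E_\V[F_i^\gamma1_{\mathcal A}]
&\le e^{-\gamma Q(z_i)/2}\big(\E_{\V_{z_i}}[F_i/f_{z_i}]\big)^\gamma\,\V_{z_i}(\mathcal A)^\alpha\\
&\le e^{-\gamma Q(z_i)/2+\gamma\sqrt{Q(z_i)}+1/2}\,\V_{z_i}(\mathcal A)^\alpha
\le Ce^{-\alpha\gamma\mathcal K_\tau(z_i)/4}\,\V_{z_i}(\mathcal A)^\alpha .
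\end{align*}
For the normalizing constant, restrict the integral defining $f_\mu$ to $B_0=\{\|z\|\le\tau^{-1/2}\}$. By \eqref{eq:tilt} with $z=0$ and Jensen's inequality,
\[
\E_\V f_\mu^\gamma\ge\mu^y(B_0)^\gamma\exp\Big(-\gamma\big(\tfrac12Q(0)+\sqrt{Q(0)}+\tfrac12\big)\Big)\ge c\,\mu(B_0).
\]
Now $\G\propto f_\mu^\gamma\,\V$, and $f_\mu^\gamma\,\rho_{\tau,Y}(B_i)=f_\mu^{\gamma-1}F_i\le F_i^\gamma$. Summing over $i$ proves the first claim.

Under $\V_z$, the vector $g(\tau,Y)$ is Gaussian with mean
\[
(I+\gamma\tau G)^{-1}\bar x+\gamma\tau G(I+\gamma\tau G)^{-1}z .
\]
The first term minimizes $\frac{\gamma\tau}2\|w\|^2+J(w)$, so its squared norm is at most $2\Phi(0)/(\gamma\tau)$. The second has norm at most $a$. The covariance $G^2(I+\tau G)^{-2}\Sigma$ has norm at most $1/(\gamma\tau)$ and, by \eqref{eq:zeta}, trace at most $C_0\tau^{q-1}/\gamma$. So $\E\|g\|\le2a$ for large $\tau$, and Gaussian concentration gives \eqref{eq:gconc}.
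\end{proof}

The second lemma shows that inclusion images away from $0$ are uniformly rough. It uses the transition-layer argument of Modica and Mortola \cite{Modica}.

\begin{lemma}\label{lem:rough}
For every $a>0$ there are $c,\ell_0>0$ with the following property. If $z$ is an inclusion image with $\|z\|\ge a$, and $\ell=\min\{n,\sqrt\tau\}\ge\ell_0$, then
\[
\inf_w\big\{\tau\|P_n(z-w)\|^2+\|w\|_S^2\big\}\ge c\,\ell^{6/5}.
\]
\end{lemma}

\begin{proof}
The functional is a sum over the two channels. So it suffices to treat a channel of norm at least $a/\sqrt2$, which we again call $z$. Constants may depend on $a$, $L$ and the OU kernel.

The function $z$ takes at most $2^L$ values, all in $[-1,1]$. Hence it takes some value $v$ with $|v|\ge c$ on a set of area at least $c$. It vanishes on $\Omega\setminus\Omega_0$. Between $0$ and $v$ there is an open interval of length at least $2^{-L}|v|$ that contains no value of $z$. Let $\mathcal I$ be its closed middle third, and let $\chi$ be the projection of $\R$ onto $\mathcal I$. Then $\chi(z)$ has $L^1$ distance at least $c$ from the constants.

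Let $\|w\|_S<\infty$ and put $d=\|z-w\|$. If $d$ is below a fixed threshold, then $\chi(w)$ also has $L^1$ distance at least $c$ from the constants. On the set $\{w\in\mathcal I\}$ we have $|z-w|\ge c$, so this set has area at most $Cd^2$. The Poincar\'e inequality in $W^{1,1}(\Omega)$, H\"older's inequality and Lemma \ref{lem:DOT} give
\begin{equation}\label{eq:layer}
c\le\int_{\{w\in\mathcal I\}}|\nabla w|\le Cd^{3/2}\|w\|_S .
\end{equation}

Suppose that the functional at $w$ is at most $c_*\ell^{6/5}$, with $c_*\le1$. We have $\|z-P_nz\|^2\le C/n$, and $\|w-P_nw\|\le Cn^{-1}\|w\|_S$ by the Poincar\'e inequality on each pixel. Therefore
\[
d^2\le\ell^{6/5}/\tau+C/n+C\ell^{6/5}/n^2\le C\ell^{-4/5}.
\]
For large $\ell$, \eqref{eq:layer} applies and gives $c\le C\ell^{-3/5}\sqrt{c_*}\,\ell^{3/5}=C\sqrt{c_*}$. This is impossible if $c_*$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
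We may assume that $\ell$ is large, since otherwise the bound holds after increasing $C$. We apply Lemma \ref{lem:laplace} to the discretized problem and drop the superscript $P_n$. Its constants are uniform in $n$. By \eqref{eq:entropy} and \eqref{eq:small}, the factor in front of the supremum is at most $\exp(C\ell\log\tau)$.

Let $B=\{z\in P_nK:\|z\|>a\}$. In the discretized problem, $\mathcal K_\tau(P_nz)$ is the infimum in Lemma \ref{lem:rough}. Taking $\mathcal A$ to be the whole space, we obtain
\[
\E_\G\,\rho_{\tau,Y}(B)\le\exp\big(C\ell\log\tau-c\ell^{6/5}\big).
\]
Since $\|r\|\le a+R\,\rho_{\tau,Y}(B)$, Markov's inequality gives a bound of the same form for $\G(\|r\|>2a)$.

Next let $\mathcal A=\{\|g\|>3a\}$, and write
\[
\G(\mathcal A)\le\E_\G\,\rho_{\tau,Y}(B)+\E_\G\big[\rho_{\tau,Y}(P_nK\setminus B)1_{\mathcal A}\big].
\]
By Lemma \ref{lem:laplace} and \eqref{eq:gconc}, the last term is at most $\exp(C\ell\log\tau-c\tau)$, and $\tau\ge\ell^{6/5}$. As $b$ is a convex combination of $r$ and $g$, the theorem follows on replacing $a$ by $a/3$.
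\end{proof}

\section{Discussion and Conclusions}

Under mesh refinement, the mixed-score sampler and the geometric mixture require very different amounts of regularity. Within Assumption \ref{ass}, the sampler converges under a logarithmic source condition of any order above $1/2$, and this order cannot be lowered. The geometric mixture is sensitive to the full Cameron--Martin norm. For example, let $K$ be finite and contain $0$. Since $\mathcal K_\tau(z)$ increases to $\|z\|_S^2$, Lemma \ref{lem:laplace} shows that every image outside the Cameron--Martin space loses all its weight.

For inclusion priors satisfying \eqref{eq:small}, this settles the discretization question of \cite{Source} in the exact-score setting. The regularized sampler and the tuning of its weight are discretization invariant. Its interpretation as a geometric mixture is not, and a corrector that enforces that interpretation removes the inclusions in the limit.

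The results have several limitations. We assume exact scores, continuous time and initialization at $t=\infty$, so training and time-stepping errors are not covered. The forward map is linear, and the Gaussian prior is centred at the background. The algebraic exponents are not optimized, and the constants deteriorate as $\alpha_0\to1$. The collapse is asymptotic, with constants that depend on the data, so we make no claim about the $32\times32$ experiments of \cite{Source}. Finally, we do not claim that $\pi^y_\alpha$ is the posterior of any prior when $\alpha>0$, or that its credible sets are calibrated.

\end{document}
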